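# The Smoothed Support Size of Gaussian Mixture NPMLEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture has $O(T^2)$ atoms for every dataset of radius $T$. In dimension $d\ge2$, no bound in terms of the radius alone exists. Jiang (2026) showed that a slight random reweighting of the likelihood gives $O\{(\log n/\log\log n)^d\}$ atoms over a fixed compact parameter set. We ask how many atoms an adversary can force by choosing the data before the weights are drawn. For radii between a constant and $O(\sqrt{\log n})$, the answer for the unconstrained estimator is
$$\Theta\{T^2(\log n)^{d-1}\}.$$
This holds for all perturbations from the Bayesian bootstrap down to any fixed inverse power of $n$. For bounded data the exponent is therefore $d-1$, and no iterated logarithm appears. The upper bound rests on an entropy estimate for measures carried by an unknown analytic hypersurface. The lower bound, which also holds for the ordinary NPMLE, uses a data distribution whose population fit lies on a hypersurface generated by a Hénon-type recursion.

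## 1 Introduction

Let $x_1,\dots,x_n$ be arbitrary points of the ball $B(0,T)\subset\mathbb R^d$, let $\phi$ be the standard Gaussian density, and put $f_G(x)=\int\phi(x-\theta)\,dG(\theta)$. The NPMLE of Kiefer and Wolfowitz (1956) maximizes $\sum_i\log f_G(x_i)$ over mixing distributions $G$. Some maximizer has at most $n$ atoms (Lindsay, 1983). When $d=1$, Polyanskiy and Wu (2020) proved the bound $O(T^2)$, which holds for every dataset and does not involve $n$.

This deterministic regularization fails in several dimensions. Polyanskiy and Sellke (2025, Proposition 4.2) give uniformly bounded datasets for which the number of atoms tends to infinity. Every unconstrained maximizer is finitely supported, and for almost every dataset there is only one (Wang, 2026a,b), but the resulting bounds are polynomial in $n$. Han, Shen and Wu (2026) obtain the optimal order $(\log n/\log\log n)^d$ for the NPMLE over a cube, provided that the data are sampled from a mixture in the model.

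Jiang (2026) moves the randomness from the data to the objective. Given independent weights $W_i\sim\mathrm{Gamma}(\alpha,\alpha)$, with mean one and variance $1/\alpha$, the reweighted NPMLE maximizes $\sum_iW_i\log f_G(x_i)$. Over a fixed compact parameter set, and for suitably large $\alpha$, its extreme optimizers have $O\{(\log n/\log\log n)^d+\log n\}$ atoms with high probability. This is true for every dataset of radius $O(\sqrt{\log n})$. It thus raises a question of smoothed analysis, in the sense of Spielman and Teng (2004): *how many atoms can the worst dataset of radius $T$ force on the reweighted NPMLE?*

We determine this number up to constants. For $d\ge2$, $T_0\le T\le C_0\sqrt{\log n}$ and $1\le\alpha\le n^{C_0}$, Theorem 1 shows that it has order
$$T^2(\log n)^{d-1}.$$
One direction costs $T^2$, as in the univariate theorem, and each further direction costs $\log n$. The lower bound also applies to the ordinary NPMLE, and so gives a rate for the divergence found by Polyanskiy and Sellke (2025).

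The upper bound holds more generally, for every compact parameter set and every $\alpha>0$ (Theorem 2). It covers the grids used in computation (Koenker and Mizera, 2014) and the Bayesian bootstrap $\alpha=1$ (Rubin, 1981). For a fixed parameter set it contains the support bound of Jiang (2026), and it has strictly smaller order whenever $T^2=o(\log n/\log\log n)$.

The saving of one dimension has a geometric cause. By the optimality conditions, every maximizer is carried by a level set of an analytic function. That level set changes with the weights, so a single low-dimensional subspace, as in Jiang (2026), cannot exploit it. We combine Jiang's support–sensitivity inequality with a variant of the change of variables in that paper, and bound the number of atoms by the metric entropy of the fits that are actually attained. A volume argument then bounds this entropy over all possible level sets at once. As in Polyanskiy and Wu (2020), the analytic function needs to be bounded below at only one point.

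For the lower bound we use squares of polynomials that vanish on a putative small support. This is the classical moment-matrix argument; see Ma, Wu and Yang (2025) for its use in mixture approximation. The new ingredient is a level set on which this argument reaches the full order $T^2(\log n)^{d-1}$.

Section 2 states the main results. Section 3 gives the entropy principle for general kernels, and Section 4 applies it to Gaussian mixtures. Section 5 describes the extremal construction, and Section 6 records limitations. The appendices contain the proofs.

**Notation.** We write $\mathcal P(K)$ for the probability measures on $K$, $\|\cdot\|$ for the Euclidean or Hermitian norm, and $\mathcal W$ for the Wasserstein-1 distance. Put
$$g_G(x)=\frac{f_G(x)}{\phi(x)}=\int e^{x^\top\theta-\|\theta\|^2/2}\,dG(\theta).$$
The Laplace transform of $h$ is $\mathcal Lh(\theta)=\int e^{x^\top\theta}h(x)\,dx$. For a power series, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients; this norm is submultiplicative. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

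## 2 Setting and main results

### 2.1 The reweighted NPMLE

Fix a nonempty compact set $K\subset\mathbb R^d$. For $w\in(0,\infty)^n$, let
$$\mathcal M(w)=\operatorname*{arg\,max}_{G\in\mathcal P(K)}\sum_{i=1}^nw_i\log f_G(x_i).$$
The extreme points of this compact convex set are the *extreme optimizers*, and $s_{\rm ext}(w)$ is the largest number of atoms among them. The reweighted NPMLEs are the members of $\mathcal M(W)$, where the $W_i$ are independent of each other and of the data, and are Gamma distributed with shape and rate $\alpha$. Equal weights give the ordinary NPMLEs.

When the data lie in $B(0,T)$, projecting outside mass onto that ball strictly increases every fitted value. The unconstrained problem is therefore the case $K=B(0,T)$.

### 2.2 The sharp order

**Theorem 1 (Smoothed support size).** *Let $d\ge2$ and $C_0\ge1$. There are $T_0$, depending only on $d$, and $c,C,n_0$, depending only on $d$ and $C_0$, such that the following holds for the unconstrained problem whenever*
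$$n\ge n_0,\qquad T_0\le T\le C_0\sqrt{\log n},\qquad 1\le\alpha\le n^{C_0}.$$

*(i) For every dataset in $B(0,T)$, with probability at least $1-\exp\{-T^2(\log n)^d\}$,*
$$s_{\rm ext}(W)\le CT^2(\log n)^{d-1}.$$
*For Lebesgue-almost every dataset, the reweighted NPMLE is unique on this event.*

*(ii) There is a probability density supported in $B(0,T)$ such that, for independent observations from it, with probability at least $1-n^{-c}$, every reweighted NPMLE and every ordinary NPMLE has at least $cT^2(\log n)^{d-1}$ support points.*

A lower threshold on $T$ is needed. If $T<1$, the function $D$ in (2) below is strictly log-concave, and every optimizer is a point mass.

Both parts follow from nonasymptotic statements. The first allows the parameter set to be smaller than the range of the data.

**Theorem 2 (Upper bound).** *Let $d\ge1$, $1\le S\le T$, $K\subset B(0,S)$ and $x_1,\dots,x_n\in B(0,T)$. Put*
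$$\ell=\log(eT/S),\qquad r_m=\min(T^2,m)\,m^{d-1}.$$
*For every $\alpha>0$ and every integer $m\ge C\{T^2+\log(1+n\alpha)\}/\ell$,*
$$\mathbb P\{s_{\rm ext}(W)>Cr_m\}\le e^{-\ell mr_m}.$$

For $d=1$, letting $m\to\infty$ gives $O(T^2)$ atoms almost surely, in agreement with Polyanskiy and Wu (2020). For fixed $S$, $T\asymp\sqrt{\log n}$ and polynomial $\alpha$, one may take $m\asymp\log n/\log\log n$, which gives the bound of Jiang (2026) without its additive $\log n$.

The second statement is deterministic. It describes a neighborhood of data distributions on which the fit cannot be sparse.

**Theorem 3 (Stable lower bound).** *Let $d\ge2$ and $T\ge T_0$. There is an absolutely continuous $\nu_T\in\mathcal P(B(0,T))$ with the following property. If $L\ge CT^2$ and $\mu\in\mathcal P(B(0,T))$ satisfies $\mathcal W(\mu,\nu_T)\le e^{-L}$, then every maximizer of $G\mapsto\int\log f_G\,d\mu$ has at least $cT^2L^{d-1}$ support points.*

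In particular, for fixed $T$ a single distribution attains the order in Theorem 1 for all large $n$.

## 3 An entropy bound on the number of atoms

In this section the vector $(\phi(x_i-\theta))_{i\le n}$ may be replaced by any continuous map from a compact metric space to $(0,\infty)^n$. Let $\Psi(w)$ be the maximal weighted log-likelihood. All optimizers have the same fitted values, and we write $z(w)\in\mathbb R^n$ for the vector of their logarithms. We use the following known facts.

**Lemma 1 (Jiang, 2026, Lemmas 1, 3 and 4).** *The function $\Psi$ is convex, its gradient is $z$, and $z$ is locally Lipschitz. The function $s_{\rm ext}$ is Borel measurable and at most $n$. For almost every $w$, the Hessian of $\Psi$ exists, and $\operatorname{diag}(w)^{1/2}\nabla^2\Psi(w)\operatorname{diag}(w)^{1/2}$ dominates an orthogonal projection of rank $s_{\rm ext}(w)-1$ in the semidefinite order.*

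Let $\mathcal Z=\{z(w):w\in(0,\infty)^n\}$ be the set of *attainable fits*.

**Proposition 1 (Entropy principle).** *Suppose that $\mathcal Z$ is covered by $\mathcal N$ sup-norm balls of radius $\varepsilon$. For every $\alpha>0$ and every integer $k\ge1$,*
$$\mathbb P\{s_{\rm ext}(W)>k\}\le\mathcal N\left(\frac{2en\alpha\varepsilon}{k}\right)^k.\tag{1}$$

At resolutions well below $1/(n\alpha)$, the number of atoms is thus at most of order $\log\mathcal N/\log(1/\varepsilon)$. The set $\mathcal Z$ need not be close to a subspace, and the weights need not concentrate.

## 4 Gaussian mixtures: the entropy of attainable fits

For $G\in\mathcal M(w)$ and $\pi_i=w_i/\sum_jw_j$, define
$$D(\theta)=\sum_{i=1}^n\frac{\pi_i}{g_G(x_i)}\,e^{x_i^\top\theta-\|\theta\|^2/2}.\tag{2}$$
Differentiating the objective toward a point mass gives $D\le1$ on $K$. Since $\int D\,dG=1$, the measure $G$ is carried by $\{D=1\}$. The next result counts the measures that lie on some set of this kind.

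**Proposition 2 (Measures on an unknown hypersurface).** *Let $\rho,\chi\in(0,1)$, $m\ge1$ and $N=\binom{m+d}{d}$. Consider all probability measures on $[-\rho,\rho]^d$ that are carried by the zero set of some real power series $\Gamma$ with*
$$\|\Gamma\|_1\le1,\qquad|\Gamma(0)|\ge\chi.$$
*Their vectors of moments of total degree at most $m$ can be covered by at most $(3/\chi)^{2N}$ sup-norm balls of radius $7\rho^{m+1}$.*

Direct rounding to this accuracy uses order $m\log(1/\rho)$ bits per moment. On a hypersurface, order $\log(3/\chi)$ bits suffice, however large $m$ is. The zero set may be singular. For the function $D-1$ one can take $\log(1/\chi)=O(\ell T^2)$, which leads to the following bound.

**Proposition 3 (Gaussian covering bound).** *In the setting of Theorem 2, for every $m\ge1$, the set $\mathcal Z$ is covered by at most $\exp(C\ell mr_m)$ sup-norm balls of radius $\exp(CT^2-\ell m)$.*

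## 5 A ridge that forces many atoms

We look for a population version of (2),
$$D_\lambda(\theta)=e^{-\|\theta\|^2/2}\mathcal L\lambda(\theta),\qquad\lambda\ge0,$$
that attains its maximum along a hypersurface, which we call its ridge. The ridge must contain many points that can be distinguished from an approximation of the mixture density.

**Proposition 4 (Extremal ridge).** *Let $d\ge2$, $T\ge T_0$ and $\beta=2^{1/(d-1)}$. There are an integer $p$ with $cT^2\le p\le T^2$, a bounded function $\lambda\ge0$ supported in $B(0,T)$, and a smooth symmetric probability density $b$ supported in $B(0,\sqrt p)$, with the following properties.*

*(a) $D_\lambda\le1$ on $B(0,T)$, and $\lambda\ge e^{-Cp}$ on $B(0,\sqrt p)$.*

*(b) For every $J\ge1$, there are a set $\mathcal T_J\subset\{D_\lambda=1\}\cap B(0,T)$ of $k_J=4p^d2^J$ points and real polynomials $(P_\vartheta)_{\vartheta\in\mathcal T_J}$ such that every $P=\sum_\vartheta c_\vartheta P_\vartheta$ with $\max_\vartheta|c_\vartheta|=1$ satisfies*
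$$\max_{\mathcal T_J}|P|\ge\tfrac12,\qquad\|P(-\nabla)^2b\|_\infty\le\exp(Cp\beta^J).\tag{3}$$

The second inequality in (3) controls how much an error in $g_G$ is amplified when it is used to integrate $P^2$ against $G$. With $L\asymp p\beta^J$, the proposition distinguishes order $pL^{d-1}$ points at accuracy $e^{-L}$.

Concentric spheres are the obvious candidates for the ridge. For fixed $T$, however, a polynomial of degree $m$ amplifies errors by about $m^m$ and separates only order $m^{d-1}$ points on a sphere. That approach loses a power of $\log L$. On a transcendental hypersurface, polynomials of degree $m$ have order $m^d$ independent restrictions, and the difficulty is to make the independence quantitative; Coman and Poletsky (2007) study this problem for graphs of entire functions. We build the independence into the hypersurface through a quadratic recursion, modeled on the horseshoe of the Hénon map (Devaney and Nitecki, 1979). The degree doubles every $d$ steps and the logarithm of the amplification doubles every $d-1$ steps, while the number of separated points doubles at every step. A Weierstrass-type division then realizes the hypersurface as a ridge.

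## 6 Discussion

Under random reweighting, the univariate bound $T^2$ extends to $T^2(\log n)^{d-1}$, and this order is attained. The exponent $d$ seen under correct specification requires the observations to spread out as $n$ grows.

Two limitations remain. First, for nongeneric data the upper bound concerns extreme optimizers, since the maximizer can be nonunique (Soloff, Guntuboyina and Sen, 2025). Second, Theorem 2 holds for every $\alpha$, but we match it from below only for the unconstrained problem with $\alpha$ at most polynomial in $n$. We do not determine the worst-case support size without perturbation.

## References

Coman, D. and Poletsky, E. A. (2007). Transcendence measures and algebraic growth of entire functions. *Invent. Math.* 170.

Devaney, R. and Nitecki, Z. (1979). Shift automorphisms in the Hénon mapping. *Comm. Math. Phys.* 67.

Evans, L. C. and Gariepy, R. F. (2015). *Measure Theory and Fine Properties of Functions*, revised edition. CRC Press.

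Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, second edition. Springer.

Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.

Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.* 109.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Ma, Y., Wu, Y. and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. *IEEE Trans. Inform. Theory* 71.

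Polyanskiy, Y. and Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. Ser. B* 87.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

Wang, H. (2026a). On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675.

Wang, H. (2026b). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, second edition. Cambridge University Press.

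## Appendix A. Proofs of the main results

### A.1 Proof of Theorem 2

Let $C_1$ be the constant in Proposition 3, and put $\varepsilon=\exp(C_1T^2-\ell m)$. The assumption on $m$, with a large enough constant, gives $2en\alpha\varepsilon\le e^{-\ell m/2}$. With $k=\lceil2(C_1+1)r_m\rceil$, inequality (1) yields
$$\mathbb P\{s_{\rm ext}(W)>k\}\le\exp(C_1\ell mr_m-k\ell m/2)\le e^{-\ell mr_m}.\qquad\square$$

### A.2 Proof of Theorem 3

*Step 1: the distribution.* With the objects of Proposition 4, set
$$G_*=\sum_{J\ge1}2^{-J}\operatorname{Unif}(\mathcal T_J),\qquad g_*=g_{G_*},\qquad\nu_T(dx)=g_*(x)\lambda(x)\,dx.$$
Every $G\in\mathcal P(B(0,T))$ satisfies $\int g_G\lambda=\int D_\lambda\,dG\le1$, with equality at $G_*$. In particular, $\nu_T$ is a probability measure.

*Step 2: stability of the fit.* Let $G$ be a maximizer for $\mu$. It is supported in $B(0,T)$ by the projection argument of Section 2.1. Hence $\psi=\log(g_G/g_*)$ is $2T$-Lipschitz. Optimality gives $\int\psi\,d\mu\ge0$. Using $\log t\le2(\sqrt t-1)$, we obtain
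$$-2Te^{-L}\le\int\psi\,d\nu_T\le\int(g_G-g_*)\lambda-\int(\sqrt{g_G}-\sqrt{g_*})^2\lambda.$$
The first integral on the right is nonpositive. Cauchy–Schwarz then gives $\int|g_G-g_*|\lambda\le2(2Te^{-L})^{1/2}$. By Proposition 4(a),
$$\int_{B(0,\sqrt p)}|g_G-g_*|\le e^{Cp-L/2}.\tag{4}$$

*Step 3: a vanishing polynomial.* Suppose that $G$ has fewer than $k_J$ support points. Then some real combination $P=\sum c_\vartheta P_\vartheta$ with $\max|c_\vartheta|=1$ vanishes on its support. Integration by parts gives
$$\int\{P(-\nabla)^2b\}(g_*-g_G)\,dx=\int P(\theta)^2\,\mathcal Lb(\theta)\,e^{-\|\theta\|^2/2}\,dG_*(\theta).$$
Since $b$ is symmetric, $\mathcal Lb\ge1$ on $\mathbb R^d$. By (3), the right side is at least $e^{-T^2/2}2^{-J}/(4k_J)$. By (3) and (4), the left side is at most $\exp(Cp\beta^J-L/2)$. It follows that $L\le C_2p\beta^J$ for a constant $C_2$.

Now take the largest $J$ with $C_2p\beta^J<L$. The assumption $L\ge CT^2$ ensures that $J\ge1$. For this $J$, the support of $G$ has at least
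$$k_J=4p(p\beta^J)^{d-1}\ge cT^2L^{d-1}$$
points. $\square$

### A.3 Proof of Theorem 1

Constants in this proof may also depend on $C_0$.

*Part (i).* Apply Theorem 2 with $S=T$ and $m=\lceil C\log n\rceil$, so that $\ell=1$ and $r_m=T^2m^{d-1}$. For uniqueness we use Jiang (2026, Proposition 3): outside a Lebesgue-null set of datasets, $\mathcal M(w)$ is a singleton whenever $2(d+1)s_{\rm ext}(w)\le n$. This inequality holds on our event for large $n$.

*Part (ii).* Put $L=(\log n)/(2d+4)$ and $T'=\min(T,c_1\sqrt{\log n})$, with $c_1$ so small that Theorem 3 applies to $T'$ and $L$. For large $n$ we have $T'\ge T_0$ and $T'\ge cT$.

Draw the data from $\nu=\nu_{T'}$ and let $\mu=\sum_i\pi_i\delta_{x_i}$, with either normalized Gamma weights or equal weights. In the first case $\mathbb E\sum_i\pi_i^2=(\alpha+1)/(n\alpha+1)$, so in both cases this expectation is at most $2/n$. Therefore
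$$\mathbb E\{\mu(A)-\nu(A)\}^2\le2\nu(A)/n$$
for every Borel set $A$. Partition $B(0,T')$ into at most $Ch^{-d}$ cells of diameter at most $hT'$, where $h=n^{-1/(d+2)}$. Summing over the cells by Cauchy–Schwarz gives
$$\mathbb E\,\mathcal W(\mu,\nu)\le CT'(h+h^{-d/2}n^{-1/2})\le CT'e^{-2L}.$$
Thus $\mathcal W(\mu,\nu)\le e^{-L}$ outside an event of probability at most $CT'e^{-L}$. Apply Theorem 3 to both choices of weights. $\square$

## Appendix B. Proof of the entropy principle

Fix a center $z^0$ of the covering in Proposition 1, and let
$$E=\{w:\|z(w)-z^0\|_\infty\le\varepsilon,\ s_{\rm ext}(w)>k\}.$$
For $t>0$, put $h(w)=t\{z(w)-z^0\}$, and define the locally Lipschitz map $\mathcal F$ by $\mathcal F_i(w)=w_ie^{h_i(w)}$.

*Injectivity.* If $\mathcal F(w)=\mathcal F(w')$, convexity of $\Psi$ gives
$$\sum_i(w_i-w_i')(\log w_i-\log w_i')=-t(w-w')^\top\{z(w)-z(w')\}\le0.$$
Each summand on the left is positive unless $w_i=w_i'$. Hence $w=w'$.

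*Jacobian.* By Lemma 1, for almost every $w\in E$,
$$\det\nabla\mathcal F(w)=e^{\sum_ih_i}\det\{I+t\operatorname{diag}(w)\nabla^2\Psi(w)\}\ge e^{\sum_ih_i}(1+t)^k.$$

*Integration.* The ratio of the product Gamma density at $\mathcal F(w)$ to its value at $w$ is
$$\exp\Big\{(\alpha-1)\sum_ih_i-\alpha\sum_iw_i(e^{h_i}-1)\Big\}.$$
On $E$ we have $|h_i|\le t\varepsilon$. The area formula (Evans and Gariepy, 2015, Chapter 3) therefore gives
$$1\ge(1+t)^ke^{-n\alpha t\varepsilon}\,\mathbb E\Big[\mathbf 1_E(W)\exp\Big\{-(e^{t\varepsilon}-1)\alpha\sum_iW_i\Big\}\Big].$$
The set $E$ is invariant under positive scaling. So $\mathbf 1_E(W)$ is independent of $\alpha\sum_iW_i$, which is Gamma distributed with shape $n\alpha$ and rate one. The expectation thus equals $\mathbb P(W\in E)e^{-n\alpha t\varepsilon}$, and
$$\mathbb P(W\in E)\le e^{2n\alpha t\varepsilon}\,t^{-k}.$$
Choose $t=k/(2n\alpha\varepsilon)$ and sum over the centers. $\square$

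## Appendix C. Proofs of the covering bounds

### C.1 Proof of Proposition 2

Consider the $N$-dimensional space of real polynomials of degree at most $m$, and let $\mathcal B$ be its unit ball for $\|\cdot\|_1$. Write $g\star u$ for the product truncated at degree $m$. In the monomial basis ordered by degree, the map $M_g:u\mapsto g\star u$ is triangular with determinant $g(0)^N$. Its operator norm is at most $\|g\|_1$. We repeatedly use that truncating a series $\Gamma$ changes its values on $[-\rho,\rho]^d$ by at most $\rho^{m+1}\|\Gamma\|_1$.

*A finite list of equations.* For $g\in\mathcal B$ with $|g(0)|\ge\chi$, the set $g\star(1+\frac12\mathcal B)$ lies in $\frac32\mathcal B$ and has volume at least $(\chi/2)^N\operatorname{vol}(\mathcal B)$. Choose a maximal disjoint family of these sets, generated by polynomials $g_a$. It has at most $(3/\chi)^N$ members.

Let $\Gamma$ be as in the proposition, with truncation $g$. By maximality,
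$$g\star(1+u)=g_a\star(1+u')$$
for some $a$ and some $u,u'\in\frac12\mathcal B$. Evaluate both sides at a zero $y\in[-\rho,\rho]^d$ of $\Gamma$. The left side is the truncation of $\Gamma(1+u)$, so its absolute value is at most $\frac32\rho^{m+1}$. The right side differs from $g_a(y)\{1+u'(y)\}$ by at most $\frac32\rho^{m+1}$. Since $|1+u'(y)|\ge\frac12$, we conclude that $|g_a(y)|\le6\rho^{m+1}$.

*Moments for one equation.* Let $\mathbf m$ be the moment vector of a probability measure carried by these zeros, and put $\delta=7\rho^{m+1}$. Integrating the truncated product of $g_a$ with each monomial gives
$$\|M_{g_a}^\top\mathbf m\|_\infty\le\delta.$$
Among all vectors satisfying this inequality, take a maximal set with pairwise sup-distances greater than $\delta$. The cubes of side $\delta$ centered at them are disjoint. They lie in $\{\mathbf m:\|M_{g_a}^\top\mathbf m\|_\infty\le3\delta/2\}$, which has volume at most $(3\delta/\chi)^N$. So there are at most $(3/\chi)^N$ centers for each $a$, and the balls of radius $\delta$ around them form the required covering. $\square$

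### C.2 Proof of Proposition 3

Let $G\in\mathcal M(w)$. Since $g_G\ge e^{-3T^2/2}$ on $B(0,T)$, the coefficients $\lambda_i=\pi_i/g_G(x_i)$ in (2) sum to at most $e^{3T^2/2}$.

*A point where $D-1$ is not small.* Put $q=\lceil8T^2\rceil$ and
$$H(t)=e^{t^2/2}\{1-D(te_1)\}=e^{t^2/2}-\sum_i\lambda_ie^{tx_{i1}}.$$
For $0\le t\le S$,
$$H^{(2q)}(t)\ge(2q-1)!!-e^{5T^2/2}T^{2q}\ge(q/e)^q-(e^{5/16}q/8)^q\ge(q/6)^q.$$
The finite difference of order $2q$ with step $S/(2q)$ is thus at least $\{S/(2q)\}^{2q}(q/6)^q$. It is also at most $4^q$ times the maximum of $|H|$ over the $2q+1$ grid points. Hence $|H|\ge\{S^2/(96q)\}^q$ at one of them. We have shown that
$$|D(\theta_0)-1|\ge e^{-C\ell T^2}\tag{5}$$
for some $\theta_0$ in a fixed set of $2q+1$ points of $B(0,S)$.

*Rescaling.* Write $\theta=\theta_0+2eTy$. This sends $K$ into $[-\rho,\rho]^d$ with $\rho=e^{-\ell}$. For $\|x\|\le T$, the kernel $\exp(x^\top\theta-\|\theta\|^2/2)$ is the exponential of a polynomial in $y$ of norm at most $CT^2$. Its power series therefore has norm at most $e^{CT^2}$, and the same bound holds for $D-1$. By (5), Proposition 2 applies to $\Gamma=e^{-CT^2}(D-1)$ with $\log(1/\chi)\le C\ell T^2$.

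*Counting.* Taking the union over $\theta_0$, we divide the optimizers for all weight vectors into at most $\exp(C\ell T^2m^d)$ classes. Within a class, $\theta_0$ is fixed and the $y$-moments up to degree $m$ differ by at most $14\rho^{m+1}$. Direct rounding of these moments, with $\theta_0=0$, achieves the same with $\exp(C\ell m^{d+1})$ classes. Use the smaller family.

If $G$ and $G'$ lie in one class, expanding the kernel gives
$$|g_G(x_i)-g_{G'}(x_i)|\le16\rho^{m+1}e^{CT^2}.$$
Both values are at least $e^{-3T^2/2}$. Their logarithms therefore differ by at most $\exp(CT^2-\ell m)$. $\square$

## Appendix D. Construction of the ridge

The construction depends on an integer $p\ge1$ and a large number $M$. Until $M$ is fixed in Section D.3, all constants are independent of both. For $\theta\in\mathbb C^d$ we use the coordinates $y=(u,\sigma)$, where
$$u_i=4\sqrt{d/p}\;\theta_i\quad(i<d),\qquad\sigma=\theta^\top\theta/p.$$
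Every $y\in[\frac12,\frac52]^d$ arises from a real $\theta$ with $\|\theta\|^2\le5p/2$. Put
$$\langle y\rangle=\max\{1,\|u\|_\infty^{1/4},|\sigma|\},\qquad\tau(u)=\max\{4,\|u\|_\infty^{1/4}\}.$$
Let $\mathsf j_1<\mathsf j_2<\cdots$ be the positive zeros of the Bessel function of order $d/2$, and set $a_k=16^{k+1}\mathsf j_1^2$ for $k\ge1$.

We use the Paley–Wiener theorem in the following form. An entire function that is bounded on $i\mathbb R^d$ and is $O(e^{a\|\theta\|})$ is the Laplace transform of a distribution supported in $B(0,a)$. This follows from Hörmander (1990, Theorem 7.3.1) and the Phragmén–Lindelöf principle on complex lines.

### D.1 A bump function

**Lemma 2.** *There is a smooth radial probability density $b$, supported in $B(0,\sqrt p)$, whose transform $\mathcal Lb(\theta)=\Phi(\sigma)$ vanishes to order at least $2^{k+2}p$ at each point $-a_k$ and satisfies*
$$|\Phi(\sigma)|\le\exp\{p(|\operatorname{Re}\sqrt\sigma|+C-c|\sigma|^{1/4})\}.\tag{6}$$
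*There is also an integrable radial function $v_0\ge ce^{-\|x\|^2}$ such that $v_0\le\phi$ outside $B(0,\sqrt d)$ and $b*v_0=\phi$ outside $B(0,\sqrt p)$.*

*Proof. The density $b$.* We use a standard infinite convolution. Let $b$ be the law of a sum of independent vectors, of which $2^{k+2}p$ are uniform on $B(0,4^{-k-1}/\sqrt p)$ for each $k\ge1$. The radii sum to $\sqrt p$, and each coordinate of the sum has variance at most $1/28$.

One coordinate of a uniform point of the unit ball has Laplace transform
$$\Lambda(\zeta)=\prod_i(1+\zeta^2/\mathsf j_i^2),$$
by the product formula for Bessel functions (Watson, 1944, Section 15.41). Hence
$$\Phi(\sigma)=\prod_{k\ge1}\Lambda(4^{-k-1}\sqrt\sigma)^{2^{k+2}p},$$
which has the stated zeros. Integration by parts gives $|\Lambda(\zeta)|\le e^{|\operatorname{Re}\zeta|}\min(1,C/|\zeta|)$. For large $|\sigma|$, the largest $k$ with $C4^{k+1}\le|\sigma|^{1/2}/e$ satisfies $2^k\ge c|\sigma|^{1/4}$. The factor with this index gives the decay in (6). That decay makes $b$ smooth.

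*The function $v_0$.* Put $s=\theta^\top\theta/2$. Then $\Phi=\prod_i(1+c_is)$, where the $c_i$ are positive and sum to the coordinate variance of $b$. Let $Y$ be a sum of independent exponential variables with means $c_i$. Thus $\mathbb Ee^{-sY}=1/\Phi$ for $\operatorname{Re}s\ge0$, and $\mathbb P(Y\le\frac12)\ge\frac12$. Define
$$v_0(x)=\mathbb E[\phi_{1-Y}(x);\,Y<1],$$
where $\phi_t$ is the $N(0,tI)$ density. The lower bound on $v_0$ comes from the event $Y\le\frac12$. The upper bound holds because $\phi_t(x)$ increases in $t\in(0,1]$ when $\|x\|^2\ge d$.

The Laplace transform of $\phi-b*v_0$ is
$$e^s-\Phi\,\mathbb E[e^{s(1-Y)};\,Y<1].$$
If $\operatorname{Re}s\le0$, its modulus is at most $1+|\Phi|$. If $\operatorname{Re}s\ge0$, it equals $\Phi\,\mathbb E[e^{s(1-Y)};Y\ge1]$, whose modulus is at most $|\Phi|$. Since $|\Phi|\le e^{\sqrt p\|\operatorname{Re}\theta\|}$, the Paley–Wiener theorem proves the last claim. $\square$

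### D.2 The recursion

Put $\kappa=2^{1/d}$ and fix $\gamma$ with $\kappa<\gamma<\beta$. For $j\ge1$, define
$$\eta_j=e^{-Mp\gamma^j},\qquad\varepsilon_1=\dots=\varepsilon_{d-1}=e^{-Mp},\qquad\varepsilon_{j+d-1}=\eta_j^2\varepsilon_j^2.$$
By induction, $(\varepsilon_j)$ is nonincreasing. The quantity $\beta^{-j}\log(1/\varepsilon_j)$ increases by $Mp(\gamma/\beta)^j$ when $j$ is replaced by $j+d-1$. These increments are summable, so
$$\log(1/\varepsilon_j)\le CMp\beta^j.\tag{7}$$

Let $\Pi_r(t)=\prod_{a=1}^r(t-1-a/r)$. Put $h_j(\sigma)=(\sigma+a_k)^{2^{k+1}p}$ if $j=(k-1)d+1$ for some $k\ge1$, and $h_j=1$ otherwise. Define polynomials in $y$ by
$$F_i=\Pi_p(u_i)\quad(i<d),\qquad F_d=\Pi_{4p}(\sigma),$$
$$F_{j+d}=h_jF_{j+d-1}-\eta_j(F_j^2-\varepsilon_j^2)\quad(j\ge1).\tag{8}$$
With $H_j=h_1\cdots h_j$, set
$$F=\lim_{j\to\infty}\frac{F_{j+d}}{H_j}=\Pi_{4p}(\sigma)-\sum_{j\ge1}\frac{\eta_j(F_j^2-\varepsilon_j^2)}{H_j}.\tag{9}$$
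The factors $h_j$ keep the distant complex zeros of $F$ near the negative $\sigma$-axis, as the division in Section D.3 requires.

Let $\Omega=\{y:|\sigma+a_k|\ge1\text{ for all }k\}$. Let $\mathcal Y\subset[1,2]^d$ be the grid of the $4p^d$ common zeros of $F_1,\dots,F_d$.

**Lemma 3.** *For all $M$ larger than a constant depending on $d$, the following statements hold.*

*(a) $|F_j(y)|\le e^{Cp\gamma^j}\langle y\rangle^{N_j}$, where $N_j=4p\,2^{\lfloor(j-1)/d\rfloor}$.*

*(b) $F$ is holomorphic off the hyperplanes $\sigma=-a_k$, and $\Phi F^2$ is entire in $y$. On $\Omega$, $|F|\le\exp(Cp\langle y\rangle^{1/8})$.*

*(c) If $y\in\Omega$ and $|\sigma|\ge\tau(u)$, then $|F(y)/\Pi_{4p}(\sigma)-1|\le e^{-Mp/2}$.*

*(d) For every $\bar y\in\mathcal Y$ and every sequence of signs $(\omega_j)$, there is a real point $y$ with*
$$F(y)=0,\qquad\|y-\bar y\|_\infty\le e^{-Mp/2},\qquad|F_j(y)/\varepsilon_j-\omega_j|\le\eta_j^{1/2}\quad(j\ge1).$$

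*Proof. Part (a).* We have $N_{j+d}=2N_j$ and $\deg h_j=N_{j+d}-N_{j+d-1}$. Since $\log(1+a_k)\le Ck$ and $\gamma^d>2$,
$$|h_j|\le e^{C_1p\gamma^j}\langle y\rangle^{\deg h_j}$$
for some $C_1$. We prove (a) with the constant $C_2=\max\{5,(C_1+1)/(\gamma-1)\}$. For $j\le d$ it follows from $|F_j|\le(3\langle y\rangle)^{4p}$. If $M\ge2C_2+1$, the induction hypothesis and (8) give
$$|F_{j+d}|\le\{\exp(C_1p\gamma^j+C_2p\gamma^{j+d-1})+1\}\langle y\rangle^{N_{j+d}}\le e^{C_2p\gamma^{j+d}}\langle y\rangle^{N_{j+d}}.$$

*Parts (b) and (c).* On $\Omega$ we have $|\sigma+a_k|\ge\max(1,|\sigma|)/(1+a_k)$. Therefore
$$|H_j|\ge e^{-Cp\gamma^j}\max(1,|\sigma|)^{2N_j-4p}.$$
For large $M$, the $j$th term of the series in (9) thus has modulus at most
$$\eta_j^{2/3}\langle y\rangle^{2N_j}\max(1,|\sigma|)^{4p-2N_j}.\tag{10}$$
Now $2N_j\le8p\kappa^j$. Since $\kappa<\gamma$, Young's inequality gives $8\kappa^jx\le\gamma^j+C(1+x)^C$ for $x\ge0$. Taking $x=\log\langle y\rangle$ shows that the series converges locally uniformly on $\Omega$, and that
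$$|F|\le\exp\{Cp(1+\log\langle y\rangle)^C\}\le\exp(Cp\langle y\rangle^{1/8}).$$
After multiplication by $(\sigma+a_k)^{2^{k+1}p}$, every term is holomorphic across the $k$th excluded disc, and the maximum principle extends the convergence to that disc. The zeros of $\Phi$ therefore cancel the poles of $F^2$. This proves (b).

Under the hypothesis of (c), $\langle y\rangle=|\sigma|$ and $|\Pi_{4p}(\sigma)|\ge(|\sigma|/2)^{4p}$. By (10), the relative error is at most $2^{4p}\sum_j\eta_j^{2/3}\le e^{-Mp/2}$.

*Part (d).* We solve (8) backward. Fix an integer $I>d$. For real $\sigma\in[\frac12,\frac52]$, put $q_I=\dots=q_{I+d-1}=0$ and
$$q_j=\omega_j\Big\{\varepsilon_j^2+\frac{h_j(\sigma)q_{j+d-1}-q_{j+d}}{\eta_j}\Big\}^{1/2},\qquad j=I-1,\dots,1.$$
Suppose that $|q_i|\le2\varepsilon_i$ for $i>j$. Since $1\le h_j(\sigma)\le e^{Cp\gamma^j}$, the fraction has modulus at most
$$4h_j\varepsilon_{j+d-1}/\eta_j=4h_j\eta_j\varepsilon_j^2\le\eta_j^{1/2}\varepsilon_j^2.$$
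By backward induction, each $q_j$ is a real continuous function of $\sigma$, and $|q_j/\varepsilon_j-\omega_j|\le\eta_j^{1/2}$ for $j<I$.

Put $\varrho=e^{-Mp/2}$ and let $r\in\{p,4p\}$. At the two points at distance $\varrho$ from its $a$th zero, $\Pi_r$ has opposite signs and modulus at least
$$\varrho\,(a-1)!\,(r-a)!\,(2r)^{-(r-1)}\ge\varrho e^{-Cp}>2e^{-Mp}.$$
The intermediate value theorem gives $\sigma$ within $\varrho$ of $\bar y_d$ with $\Pi_{4p}(\sigma)=q_d(\sigma)$. It then gives $u_i$ within $\varrho$ of $\bar y_i$ with $\Pi_p(u_i)=q_i(\sigma)$, for each $i<d$. At this point, (8) yields $F_j=q_j$ for all $j<I+d$.

Let $I\to\infty$ and take a limit point $y$. It satisfies both inequalities in (d). Finally $F_j(y)\to0$ and $H_j(\sigma)\ge1$, so $F(y)=0$. $\square$

### D.3 Proof of Proposition 4

Let $C_*\ge6\sqrt d$ be a constant, chosen in Step 3. Set $T_0=C_*$ and $p=\lfloor(T/C_*)^2\rfloor$, so that $C_*\sqrt p\le T\le2C_*\sqrt p$.

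*Step 1: a truncated Gaussian.* Put
$$v=v_0\mathbf 1_{\{\|x\|>T/2\}},\qquad\lambda_0=\phi-b*v.$$
On $B(0,2\sqrt p)$ we have $\lambda_0=\phi$. Outside $B(0,\sqrt p)$, Lemma 2 gives $\lambda_0=b*(v_0-v)$. Hence $\lambda_0$ is nonnegative and supported in $B(0,T)$.

By radial symmetry, $\mathcal Lv(\theta)=V(\sigma)$, where
$$V(\sigma)=\int v(x)e^{\sqrt{p\sigma}\,x_1}dx=\sum_{k\ge0}\frac{p^k\sigma^k}{(2k)!}\int v(x)x_1^{2k}\,dx,\tag{11}$$
and $x_1$ now denotes the first coordinate of $x$. Let
$$\Sigma_\tau=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\le\tau,\ |\operatorname{Im}\zeta|\le\tau\}.$$
On this half-strip, $(\operatorname{Re}\sqrt\zeta)^2\le2\tau$. Also $v\le\phi$ and $\int_{\|x\|>T/2}\phi\le2^{d/2}e^{-T^2/16}$. Cauchy–Schwarz gives
$$\sup_{\Sigma_\tau}|V|\le C\exp(2p\tau-T^2/32).\tag{12}$$

*Step 2: division by $F^2$.* Let $\tau\ge\tau(u)$. If $\zeta$ is not interior to $\Sigma_\tau$, then Lemma 3(c) applies to $(u,\zeta)$ and gives $|F(u,\zeta)|\ge\frac12(|\zeta|/2)^{4p}$. For $\sigma\notin\partial\Sigma_\tau$, the positively oriented integral
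$$I_\tau(u,\sigma)=\frac1{2\pi i}\int_{\partial\Sigma_\tau}\frac{V(\zeta)}{F(u,\zeta)^2}\,\frac{d\zeta}{\zeta-\sigma}$$
therefore converges absolutely. By Cauchy's theorem, its value is the same for all $\tau\ge\tau(u)$ such that $\sigma$ is interior to $\Sigma_\tau$. Call this value $Q(u,\sigma)$. The function $Q$ is entire, because one contour works in a neighborhood of any given point. It is real at real points.

Put $R=V-F^2Q$. If $\sigma$ is interior to $\Sigma_\tau$, then $R=V-F^2I_\tau$. If $\sigma\notin\Sigma_\tau$, the residue theorem gives $Q=I_\tau+V/F^2$, so $R=-F^2I_\tau$.

For one of the two values $\tau\in\{\tau(u),\tau(u)+2\}$, the point $\sigma$ has distance at least one from the contour. For that value, $|I_\tau|\le C\sup_{\Sigma_\tau}|V|$. Combining (6), (12) and Lemma 3(b), we obtain on $\Omega$
$$|\Phi R|\le\exp\Big\{p\big(|\operatorname{Re}\sqrt\sigma|+C+C\|u\|_\infty^{1/4}+C|\sigma|^{1/8}-c|\sigma|^{1/4}\big)-\frac{T^2}{32}\Big\}.\tag{13}$$
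The function $\Phi R$ is entire. On each excluded disc, $|\operatorname{Re}\sqrt\sigma|\le1$ and $|\sigma|$ varies by at most two. The maximum principle in $\sigma$ therefore extends (13) to all $y$, with a larger $C$.

*Step 3: the function $\lambda$.* Regard $\Phi R$ as a function of $\theta$, and put $t=\|\theta\|/\sqrt p$. Then $\|u\|_\infty\le Ct$ and $|\sigma|\le t^2$, so $\Phi R=O(e^{2\sqrt p\|\theta\|})$. On $i\mathbb R^d$ we have $\sigma=-t^2$, and (13) becomes
$$|\Phi R|\le\exp\{p(C+Ct^{1/4}-ct^{1/2})-T^2/32\}.$$
By the Paley–Wiener theorem and Fourier inversion, $\Phi R=\mathcal L\lambda_1$ for a real function $\lambda_1$ supported in $B(0,2\sqrt p)$, with
$$\|\lambda_1\|_\infty\le\exp(Cp-T^2/32).$$
The constant here depends on neither $C_*$ nor $M$. Fix $C_*$ so large that $|\lambda_1|\le\phi/2$ on $B(0,2\sqrt p)$.

Then $\lambda=\lambda_0+\lambda_1$ is nonnegative, is supported in $B(0,T)$, and is at least $e^{-Cp}$ on $B(0,\sqrt p)$. Since $\mathcal L\lambda_0=e^{\theta^\top\theta/2}-\Phi V$, for real $\theta$ we have
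$$D_\lambda(\theta)=1-e^{-\|\theta\|^2/2}\,\Phi F^2Q.\tag{14}$$

*Step 4: positivity of $Q$.* For real $\theta\in B(0,T)$, the coordinates $(u,\sigma)$ are bounded by a constant and $\sigma\ge0$. We may thus compute $Q$ with a constant $\tau\ge\max\{\tau(u),\sigma+1\}$. Let $Q_0(\sigma)$ be the same integral with $F(u,\zeta)$ replaced by $\Pi_{4p}(\zeta)$. Lemma 3(c) and (12) give
$$|Q-Q_0|\le e^{Cp-Mp/2}.$$

By residues, $Q_0(\sigma)$ is the divided difference of $V$ at $\sigma$ and the doubled zeros of $\Pi_{4p}$. It therefore equals $V^{(8p)}(\zeta)/(8p)!$ for some $\zeta\ge0$. All coefficients in (11) are nonnegative, so
$$Q_0(\sigma)\ge\frac{p^{8p}}{(16p)!}\int v(x)x_1^{16p}\,dx\ge e^{-Cp}.$$
For the last inequality, integrate over the ball of radius $T/8$ centered at $\frac34Te_1$, on which $x_1\ge\sqrt p$ and $v\ge ce^{-T^2}$.

Thus $Q>0$ on $B(0,T)$ once $M$ is large. Since $\Phi>0$ at real $\theta$, identity (14) completes the proof of (a). It also shows that $D_\lambda(\theta)=1$ at every real $\theta$ where $F$ vanishes.

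*Step 5: separating polynomials.* For each $\bar y\in\mathcal Y$ and $\omega\in\{\pm1\}^J$, extend $\omega$ by plus signs and take the point $y$ of Lemma 3(d). Choose a real $\vartheta$ with these coordinates. It lies in $B(0,T)$ and satisfies $D_\lambda(\vartheta)=1$. Define
$$P_\vartheta=E_{\bar y}\prod_{j=1}^J\frac{1+\omega_jF_j/\varepsilon_j}{2},$$
where $E_{\bar y}$ is the tensor-product Lagrange polynomial of the grid $\mathcal Y$. Through the coordinates $y$, this is a polynomial in $\theta$.

The nodes are equally spaced in $[1,2]$, so $\|E_{\bar y}\|_1\le e^{Cp}$ as a polynomial in $y$. At the point $\vartheta$, the vector of all Lagrange polynomials is therefore within $\ell^1$-distance $e^{Cp-Mp/2}$ of the unit vector indexed by $\bar y$. Likewise, the pair $(1\pm F_j/\varepsilon_j)/2$ is within $\ell^1$-distance $\eta_j^{1/2}$ of the unit vector indexed by $\omega_j$. Taking tensor products gives
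$$\sum_{\vartheta'}\big|P_{\vartheta'}(\vartheta)-\mathbf 1_{\{\vartheta'=\vartheta\}}\big|\le(1+e^{Cp-Mp/2})\prod_{j\ge1}(1+\eta_j^{1/2})-1\le\tfrac12$$
for large $M$, where the points are indexed by the pairs $(\bar y,\omega)$. Hence the $k_J$ points are distinct, and the first inequality in (3) follows by evaluating $P$ at a point with $|c_\vartheta|=1$. We now fix $M$, depending only on $d$.

*Step 6: amplification.* By (7) and Lemma 3(a), every $P$ as in (3) satisfies
$$|P|\le e^{Cp}\langle y\rangle^{4pd}\prod_{j\le J}(1+|F_j|/\varepsilon_j)\le e^{Cp\beta^J}\langle y\rangle^{Cp\kappa^J}.$$
The Laplace transform of $P(-\nabla)^2b$ is $P^2\Phi$. Fourier inversion and (6) yield
$$\|P(-\nabla)^2b\|_\infty\le e^{Cp\beta^J}\int_{\mathbb R^d}\exp\big[p\{C\kappa^J\log(2+\|\xi\|)-c\|\xi\|^{1/2}\}\big]\,d\xi.$$
The supremum of $C\kappa^J\log(2+t)-\frac c2t^{1/2}$ over $t\ge0$ is at most $C(J+1)\kappa^J$. Because $\kappa<\beta$, this is at most $C\beta^J$. The remaining factor $\exp(-\frac c2p\|\xi\|^{1/2})$ has bounded integral, which proves the second inequality in (3). $\square$
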